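\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\srg}{\operatorname{srg}}
\newcommand{\rad}{{\rm rad[SR]}}
\newcommand{\toto}{\rightrightarrows}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Radius Theorems for Subregularity under Random Perturbations}
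\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The radius of metric subregularity is the size of the smallest perturbation that destroys this property. We determine how large the radius typically is at a prescribed, possibly singular, point of a nonconvex mapping. If a closed-graph mapping $\R^n\toto\R^m$ is semialgebraic up to a $C^1$ change of coordinates, then almost every linear perturbation of it is stably subregular at that point, even when all of them fail to be regular or strongly subregular. After a Gaussian perturbation with standard deviation $\sigma$, the radius is at most $\eps$ with probability at most $40\,\delta\sqrt{\min\{m,n\}}\,\eps/\sigma$. Here $\delta$ is a degree attached to the singularity, which we bound independently of $m$ and $n$. The estimate is sharp in $\delta$, $m$ and $n$ up to an absolute constant. As an application, the projected gradient method converges locally linearly on any closed semialgebraic set, for almost every measurement matrix and any number of measurements.
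\end{abstract}

\section{Introduction}

Radius theorems entered variational analysis with the work of Dontchev, Lewis \& Rockafellar \cite{DLR}. For \emph{metric subregularity}, they were established by Dontchev, Gfrerer, Kruger \& Outrata \cite{DGKO} in finite dimensions, and by Gfrerer \& Kruger \cite{GK} in Banach and Asplund spaces. These results estimate the radius through certain primal-dual constants. They do not say whether the radius is typically positive, or how large it typically is. We answer both questions in finite dimensions, for a class of nonconvex mappings that contains all sums of a $C^1$ function and a closed-graph semialgebraic mapping.

For an $n\times n$ matrix, both halves of the theory are classical. By the Eckart--Young theorem, the distance to the singular matrices is the least singular value $s_{\min}$. Following Edelman's analysis \cite{Ede} of the case $A=0$, Sankar, Spielman \& Teng \cite{SST} proved that
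\begin{equation}\label{SST}
\Prob\{s_{\min}(A+\sigma G)\le\eps\}\le2.35\sqrt n\,\eps/\sigma
\end{equation}
for every matrix $A$, where $G$ is a standard Gaussian matrix. The monograph \cite{BC} shows how such pairs of statements are used in the analysis of algorithms.

Given $F:\R^n\toto\R^m$ and $(\bx,\by)\in\gph F$, we consider the mappings
\[
F_B(x):=F(x)+B(x-\bx),\qquad B\in\R^{m\times n}.
\]
As in all radius theorems, the reference point stays in place. This is the situation in an inverse problem whose data are generated by a given sparse vector or low-rank matrix. Sard-type theorems \cite{Iof,DIL} do not cover it, because they vary the right-hand side and so move the solutions off the singular point. At a fixed point, regularity and strong subregularity may both fail for \emph{every} $B$; see Example~\ref{E1}.

Subregularity behaves differently. Our main Theorem~\ref{main} states that
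\begin{equation}\label{intro}
\Prob\big\{\rad_{\rm lip}F_{\sigma G}(\bx,\by)\le\eps\big\}\le40\,\delta\sqrt{\min\{m,n\}}\;\eps/\sigma,
\end{equation}
and that the subregularity modulus is never below the radius. The integer $\delta$ bounds the \emph{class} of the graph at $(\bx,\by)$; see Definition~\ref{class}. One can take $\delta=1$ for a smooth graph, which recovers \eqref{SST} up to the constant. One can take $\delta=3^\beta$ for a complementarity problem with $\beta$ biactive indices. For any singularity described by $k$ polynomials of degree $d$ in $\ell$ variables, one can take $\delta=(17kd^2)^{\ell+1}$. The order of \eqref{intro} is optimal (Theorem~\ref{sharp}), and exponential growth in $\ell$ cannot be avoided (Example~\ref{E2}).

The closest probabilistic results are of two kinds. The first concerns convex conic systems: Dunagan, Spielman \& Teng \cite{DST} gave a smoothed analysis for linear programs, and Amelunxen \& B\"urgisser \cite{AB} an average-case analysis for general cones. They rest on a theorem of the alternative, which is not available here. The second concerns tubes around algebraic sets \cite{Dem,BCL,BL}, with bounds in terms of the total degree and the dimension $mn$. For the determinant, these bounds give the order $n^2$ in place of $\sqrt n$. B\"urgisser \cite{Bur} analysed the conditioning of the intersection of a complex projective variety with a subspace of complementary dimension. We are not aware of an earlier estimate like \eqref{intro} for nonconvex set-valued mappings.

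The proof has two ingredients. First, the matrices $B$ with zero radius lie on a hypersurface of degree at most $\delta$ along every rank-one line. The underlying dimension count is classical in complex singularity theory, see L\^e \& Teissier \cite{LT}, and the hypersurface is a local analogue of the coisotropic hypersurfaces of \cite{GKZ}. Second, we prove a tube estimate that involves only this rank-one degree. It combines Jensen's formula with a rotation of Gaussian pairs, a device used by Kane \cite{Kan} to bound Gaussian surface areas.

Section~\ref{S2} collects notation and the known radius theorem. The tube estimate is proved in Section~\ref{S3}. Section~\ref{S4} introduces the class of a set. The main results, with remarks and examples, are stated in Section~\ref{S5}, and the remaining proofs are in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

\paragraph{Notation and basic conventions}
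Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Distances $d(\cdot,\cdot)$ between matrices refer to the operator norm, and $\inf\varnothing=+\infty$. Throughout, $F:\R^n\toto\R^m$ has closed graph, $(\bx,\by)\in\gph F$, and
\[
\mu:=\min\{m,n\}.
\]

A \emph{standard Gaussian} vector or matrix has independent $N(0,1)$ entries, and $G$ always denotes such an $m\times n$ matrix. A \emph{standard complex Gaussian} is $(g+ig')/\sqrt2$ with independent standard Gaussians $g,g'$. If $\xi$ is a standard complex Gaussian scalar, then $\E|\xi|=\sqrt\pi/2$ and $\E\ln|\xi|=-\gamma/2$, where $\gamma=0.577\ldots$ is Euler's constant. A complex random vector $h$ is \emph{circular} if $e^{i\varphi}h$ has the law of $h$ for all $\varphi\in\R$. We write $\ln_+:=\max\{\ln,0\}$.

\paragraph{Regularity and subregularity}
The mapping $F$ is \emph{subregular} at $(\bx,\by)$ if, for some $\alpha>0$,
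\[
\alpha\,d(x,F^{-1}(\by))\le d(\by,F(x))\quad\text{for all $x$ near }\bx.
\]
The supremum of such $\alpha$ is the modulus $\srg F(\bx,\by)$; it is zero if there is none. Subregularity is \emph{strong} if $\bx$ is isolated in $F^{-1}(\by)$. The mapping is \emph{regular} if the inequality holds uniformly with $\by$ replaced by any nearby $y$.

\paragraph{Normal cones and semismoothness*}
Let $\Omega\subset\R^N$ be closed and $\bz\in\Omega$. We write $N_\Omega$ for the Fr\'echet normal cone, and $x^*\in D^*F(x,y)(y^*)$ when $(x^*,-y^*)\in N_{\gph F}(x,y)$. The graph of the directional limiting normal cone is the closed set
\[
\Lambda_\Omega(\bz):=\big\{(z,z^*)\mid\exists\,\Omega\ni z_j\to\bz,\ t_j>0,\ z_j^*\in N_\Omega(z_j):\ t_j(z_j-\bz)\to z,\ z_j^*\to z^*\big\}.
\]
It is invariant under separate positive scalings of $z$ and $z^*$.

The set $\Omega$ is \emph{semismooth*} at $\bz$ if $\langle z^*,z\rangle=0$ for all $(z,z^*)\in\Lambda_\Omega(\bz)$, and a mapping is semismooth* if its graph is \cite{GO,GK}. Closed semialgebraic sets are semismooth* at all their points; see \cite[Theorem~2]{Jou} and \cite[Section~4]{GK}.

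We call $(\Omega,\bz)$ and $(\Omega',\bz')$ \emph{equivalent} if a $C^1$ diffeomorphism $\Psi$ between neighbourhoods of $\bz$ and $\bz'=\Psi(\bz)$ carries $\Omega$ locally onto $\Omega'$. Fr\'echet normals then transform by $\nabla\Psi(z)^{-\top}$. Hence, with $T:=\nabla\Psi(\bz)$,
\begin{equation}\label{diffeo}
\Lambda_{\Omega'}(\bz')=\{(Tz,T^{-\top}z^*)\mid(z,z^*)\in\Lambda_\Omega(\bz)\}.
\end{equation}

\paragraph{Radius theorems}
The radius $\rad_{\rm lip}F(\bx,\by)$ is the infimum of the Lipschitz moduli at $\bx$ of those locally Lipschitz functions $f$, with $f(\bx)=0$, for which $F+f$ is not subregular at $(\bx,\by)$. Allowing only $C^1$ functions gives $\rad_{C^1}F(\bx,\by)$.

By \eqref{diffeo}, the primal-dual constant $\widehat{\rm srg}\,F_B(\bx,\by)$ of \cite{GK} equals
\begin{multline}\label{rho}
\rho(B):=\inf\big\{\max\{\|v+Bu\|,\|x^*+B^\top y^*\|\}\ \big|\\
((u,v),(x^*,-y^*))\in\Lambda_{\gph F}(\bx,\by),\ \|u\|=\|y^*\|=1\big\}.
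\end{multline}
Either $\rho\equiv+\infty$, or $\rho$ is $1$-Lipschitz and the infimum is attained. We call the closed set
\[
\Sigma:=\{B\in\R^{m\times n}\mid\rho(B)=0\}
\]
the \emph{discriminant} of $F$ at $(\bx,\by)$. In this notation, \cite[Theorem~3.2]{DGKO} (see also \cite[Theorem~2.6]{GK}), applied to $F_B$, gives the following.

\begin{theorem}\label{known}
For every $B\in\R^{m\times n}$,
\[
\rho(B)\le\rad_{\rm lip}F_B(\bx,\by)\le\rad_{C^1}F_B(\bx,\by)=d(B,\Sigma).
\]
\end{theorem}

\section{Zeros of polynomials near random matrices}\label{S3}

A polynomial $P$ on $\R^{m\times n}$ has \emph{rank-one degree at most $\delta$} if $t\mapsto P(B+tE)$ has degree at most $\delta$ for all $B$ and all $E$ of rank one. Every minor of $B$ has rank-one degree at most $1$.

Polynomials are extended to complex arguments in the usual way. All logarithms in this section have integrable positive parts, which justifies the use of Fubini's theorem. Also, $\ln|Q(g)|$ is integrable when $Q$ is a nonzero polynomial and $g$ is a standard Gaussian.

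\begin{lemma}\label{jensen}
Let $Q$ be a polynomial on $\C^M$, and $w\in\C^M$.
\begin{enumerate}
\item If $h$ is circular and integrable, then $\E\ln|Q(w+h)|\ge\ln|Q(w)|$.
\item If $Q(w)\ne0$, $e\in\C^M$, and $\zeta$ is a circular integrable scalar, then
\[
\E\ln|Q(w+\zeta e)|-\ln|Q(w)|=\sum_\lambda\E\ln_+\frac{|\zeta|}{|\lambda|},
\]
where $\lambda$ runs over the roots of $Q(w+\lambda e)$, counted with multiplicity.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply $h$, or $\zeta$, by $e^{i\varphi}$, average over $\varphi\in[0,2\pi]$, and apply Jensen's formula.
\end{proof}

Thus adding an independent circular term can only increase $\E\ln|Q|$. The next lemma limits the increase at a real Gaussian point.

\begin{lemma}\label{growth}
Let $Q\ne0$ be a polynomial of degree at most $D$ on $\C^M$. Let $g$ be a standard Gaussian and $h$ an independent standard complex Gaussian. Then, for $s\ge0$,
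\[
\E\ln|Q(g+sh)|\le\E\ln|Q(g)|+Ds/\sqrt2.
\]
\end{lemma}

\begin{proof}
Choose $a\ge0$ with $\sinh a=s/\sqrt2$, and let $g'$ be an independent copy of $g$. For real $\varphi$,
\[
g\cos(\varphi+ia)+g'\sin(\varphi+ia)=\cosh a\,(g\cos\varphi+g'\sin\varphi)+i\sinh a\,(g'\cos\varphi-g\sin\varphi).
\]
By rotation invariance, this vector has the law of $g+sh$.

For fixed $g,g'$, we have $Q(g\cos\zeta+g'\sin\zeta)=e^{-iD\zeta}R(e^{i\zeta})$ with a polynomial $R$. Let $J(a)$ be the mean of the logarithm of the modulus of this function over $\zeta\in[0,2\pi]+ia$. Then $J(a)$ is $Da$ plus the mean of $\ln|R|$ over the circle of radius $e^{-a}$. Such means increase with the radius, so $J(a)\le J(0)+Da$. Take expectations and use $a\le\sinh a$.
\end{proof}

\begin{theorem}\label{tube}
Let $P\ne0$ have rank-one degree at most $\delta$, and let $\eps>0$.
\begin{enumerate}
\item The probability that $P(G+U_0V_0^\top)=0$ for some $U_0\in\R^{m\times2}$ and $V_0\in\R^{n\times2}$ with $\|U_0\|_F\|V_0\|_F\le\eps$ is at most $20\,\delta\sqrt\mu\,\eps$.
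\item Let $X$ have independent entries with densities bounded by $K$. The probability that $P(X+E)=0$ for some $E$ with $\|E\|_F\le\eps$ is at most $8\,\delta mnK\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After transposing if necessary, we may assume $\mu=n$. Let $U\in\C^{m\times2}$ and $V\in\C^{n\times2}$ be standard complex Gaussians, independent of each other and of $G$. Set $r:=5\eps$. For $P(B)\ne0$, define
\[
I(B):=\E\ln|P(B+rUV^\top)|-\ln|P(B)|.
\]
By Lemma~\ref{jensen}(i), $I(B)\ge0$.

We first show that $I(B)>1$ if $P(B+U_0V_0^\top)=0$ with $\kappa:=\|U_0\|_F\|V_0\|_F\le\eps$. Note that $\kappa>0$. Put $\hat U:=U_0/\|U_0\|_F$ and $\hat V:=V_0/\|V_0\|_F$, and decompose orthogonally
\[
U=\xi\hat U+U^\perp,\qquad V=\eta\hat V+V^\perp.
\]
The variables $\xi,\eta,U^\perp,V^\perp$ are independent and circular, and $\xi,\eta$ are standard complex Gaussians. Use Lemma~\ref{jensen}(i), conditionally, to remove first $U^\perp$ and then $V^\perp$. Then apply Lemma~\ref{jensen}(ii) with the root $\lambda=\kappa$:
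\[
I(B)\ge\E\ln|P(B+r\xi\eta\,\hat U\hat V^\top)|-\ln|P(B)|\ge\E\ln\frac{r|\xi\eta|}{\kappa}\ge\ln5-\gamma>1.
\]

Next we bound $\E I(G)$. Fix $V$. The real and imaginary parts of its columns span a subspace of $\R^n$ of dimension $j\le4$. Let the columns of $\Theta\in\R^{n\times j}$ be an orthonormal basis of this subspace. Then $V=\Theta V_1$ with $\|V_1\|=\|V\|$. Let $V_2$ be the Hermitian square root of $\|V\|^2I_j-V_1\overline{V_1}^{\top}$, and let $U'\in\C^{m\times j}$ be a further independent standard complex Gaussian. The rows of $UV_1^\top+U'V_2^\top$ are independent circular Gaussians with covariance $\|V\|^2I_j$. Lemma~\ref{jensen}(i) therefore gives, for every $B$,
\begin{equation}\label{dominate}
\E_U\ln|P(B+rUV^\top)|\le\E_H\ln\big|P(B+r\|V\|H\Theta^\top)\big|,
\end{equation}
where $H\in\C^{m\times j}$ is a standard complex Gaussian.

Write $G=G_0+(G\Theta)\Theta^\top$. The matrix $G\Theta$ is a standard Gaussian independent of $G_0$. For fixed $G_0$, the polynomial $Z\mapsto P(G_0+Z\Theta^\top)$ has degree at most $\delta$ in each of the $j$ columns of $Z$. Its total degree is thus at most $4\delta$, and it is nonzero for almost all $G_0$. By \eqref{dominate} and Lemma~\ref{growth},
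\[
\E I(G)\le\frac{4\delta r}{\sqrt2}\,\E\|V\|\le\frac{4\delta r}{\sqrt2}\sqrt{2n}=20\,\delta\sqrt n\,\eps.
\]
Since $P(G)\ne0$ almost surely, Markov's inequality proves (i).

(ii) Now let $H\in\C^{m\times n}$ be a standard complex Gaussian and $r:=4\eps$. For $P(B)\ne0$, set
\[
I(B):=\E\ln|P(B+rH)|-\ln|P(B)|\ge0.
\]
If $P(B+E)=0$ and $\|E\|_F\le\eps$, removing the part of $H$ orthogonal to $E$ gives $I(B)\ge\ln4-\gamma/2>1$.

Add the entries of $rH$ to $B$ one at a time. By Lemma~\ref{jensen}(ii), this writes $I(B)$ as the sum of $mn$ terms
\[
\E\sum_\lambda\ln_+\frac{r|H_{ij}|}{|B_{ij}-\lambda|}.
\]
Here $\lambda$ runs over the roots of $P$ as a polynomial in the entry $(i,j)$, the other entries being frozen at their current values. There are at most $\delta$ roots, and they depend on neither $B_{ij}$ nor $H_{ij}$. For $s>0$ and $\lambda\in\C$, we have $\int_\R\ln_+(s/|t-\lambda|)\,dt\le2s$. Hence
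\[
\E I(X)\le mn\,\delta K\cdot2r\,\E|H_{11}|=4\sqrt\pi\,\delta mnK\eps,
\]
and Markov's inequality applies again.
\end{proof}

\section{Reducible sets and their class}\label{S4}

Let $\Omega\subset\R^N$ be closed and $\bz\in\Omega$. A \emph{Pl\"ucker vector} of an $n$-dimensional subspace is $w_1\wedge\dots\wedge w_n\in\bigwedge^n\R^N$, where $w_1,\dots,w_n$ is a basis. We call a homogeneous polynomial on $\bigwedge^n\R^N$ a \emph{nontrivial form} if it is nonzero at some Pl\"ucker vector. A product of nontrivial forms is nontrivial, since each factor is a nonzero polynomial in $w_1,\dots,w_n$.

\begin{definition}\label{class}
A linear subspace $L\subset\R^N$ \emph{touches} $\Omega$ at $\bz$ if there is $(z,z^*)\in\Lambda_\Omega(\bz)$ with $0\ne z\in L$ and $0\ne z^*\in L^\perp$.

For an integer $\delta\ge1$, the set $\Omega$ has \emph{class at most $\delta$} at $\bz$ if, for each $n\in\{0,\dots,N\}$, some nontrivial form of degree $\delta$ vanishes at the Pl\"ucker vectors of all $n$-dimensional subspaces touching $\Omega$ at $\bz$.
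\end{definition}

The subspaces $\{0\}$ and $\R^N$ never touch, so only $0<n<N$ matters. The degree of a form can always be raised by multiplying it by Pl\"ucker coordinates.

\begin{lemma}\label{reduce}
Having class at most $\delta$ and being semismooth* are each preserved under equivalence, and under passing from $(\Omega,\bz)$ to $(\R\times\Omega,(0,\bz))$ or to $(\Omega\times\{0\},(\bz,0))$.
\end{lemma}

\begin{proof}
For equivalence, use \eqref{diffeo}: $L$ touches $\Omega$ if and only if $TL$ touches $\Omega'$, and $T$ acts linearly on Pl\"ucker vectors.

Every element of $\Lambda_{\R\times\Omega}$ has the form $((s,z),(0,z^*))$, and every element of $\Lambda_{\Omega\times\{0\}}$ has the form $((z,0),(z^*,s))$, with $(z,z^*)\in\Lambda_\Omega(\bz)$ and $s\in\R$. This settles semismoothness*. Now let $1\le n\le N$, and let $L\subset\R^{N+1}$ have dimension $n$ and Pl\"ucker vector $\omega$.

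Suppose $L$ touches $\R\times\Omega$. Let $\pi$ be the projection onto $\R^N$. If $\pi$ is not injective on $L$, then $(\bigwedge^n\pi)\omega=0$. Otherwise $(\bigwedge^n\pi)\omega$ is a Pl\"ucker vector of $\pi(L)$, and $\pi(L)$ touches $\Omega$. In both cases, the form for $\Omega$ composed with $\bigwedge^n\pi$ vanishes at $\omega$.

Suppose $L$ touches $\Omega\times\{0\}$. Let $\iota:\bigwedge^n\R^{N+1}\to\bigwedge^{n-1}\R^N$ be contraction with the last coordinate. If $L\subset\R^N\times\{0\}$, then $\iota\omega=0$. Otherwise $\iota\omega$ is a Pl\"ucker vector of $L':=L\cap(\R^N\times\{0\})$. A nonzero vector $(z^*,s)\in L^\perp$ then has $z^*\ne0$, so $L'$ touches $\Omega$. In both cases, the form for $\Omega$ composed with $\iota$ vanishes at $\omega$.

The composed forms are nontrivial, because every Pl\"ucker vector in the target space is the image of a Pl\"ucker vector.
\end{proof}

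Starting from $\R^0$, we see that subspaces and $C^1$ manifolds have class at most $1$.

\begin{proposition}\label{poly}
Let $\Omega$ be a finite union of convex polyhedral cones whose faces have $\nu$ distinct linear spans in all. Then $\Omega$ is semismooth* and has class at most $\nu$ at $0$.
\end{proposition}

\begin{proof}
Let $(z,z^*)\in\Lambda_\Omega(0)$. Along a subsequence, the points $z_j$ in the definition lie in the relative interior of a single face, with span $M$. Then $z\in M$ and $z^*\in M^\perp$. So $\langle z^*,z\rangle=0$, and a subspace touching $\Omega$ touches one of the $\nu$ spans. Multiply the corresponding forms of degree one.
\end{proof}

\begin{definition}
The set $\Omega$ is \emph{reducible at $\bz$ with format $(\ell,k,d)$}, where $k,d\ge1$, if $(\Omega,\bz)$ is equivalent to $(\R^s\times S\times\{0\},0)$. Here the last factor is the origin of $\R^{N-s-\ell}$, and $S\subset\R^\ell$ is a closed set given by a Boolean combination of sign conditions on $k$ polynomials of degree at most $d$.
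\end{definition}

If $f$ is $C^1$ and $\Phi$ has a closed semialgebraic graph, then $\gph(f+\Phi)$ is reducible at each of its points: use $(x,y)\mapsto(x,y-f(x))$ and a translation. This covers smooth constraint systems with complementarity, sparsity or rank constraints. The next theorem is proved in Section~\ref{S6.1}.

\begin{theorem}\label{degree}
If $\Omega$ is reducible at $\bz$ with format $(\ell,k,d)$, then it is semismooth* and has class at most $(17kd^2)^{\ell+1}$ at $\bz$.
\end{theorem}

\section{Radii of subregularity under random perturbations}\label{S5}

For semismooth* mappings and Euclidean norms, the quantities in Theorem~\ref{known} coincide. Part (i) below follows from that theorem and Parrott's completion theorem. The inequality in (iii) is noted in \cite[Section~5]{GK}; we include a short proof.

\begin{proposition}\label{EY}
Let $F$ be semismooth* at $(\bx,\by)$, and $B\in\R^{m\times n}$.
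\begin{enumerate}
\item $\rho(B)=\rad_{\rm lip}F_B(\bx,\by)=\rad_{C^1}F_B(\bx,\by)=d(B,\Sigma)$.
\item If $0<\alpha<\rho(B)$, then $\|x^*\|\ge\alpha\|y-\by\|$ for all $(x,y)\in\gph F_B$ near $(\bx,\by)$ and all $x^*\in D^*F_B(x,y)(y-\by)$.
\item $\srg F_B(\bx,\by)\ge\rho(B)$.
\end{enumerate}
\end{proposition}

Here is the main result.

\begin{theorem}\label{main}
Suppose that $\gph F$ is semismooth* and has class at most $\delta$ at $(\bx,\by)$. In particular, $\gph F$ may be reducible there with format $(\ell,k,d)$, and $\delta=(17kd^2)^{\ell+1}$.
\begin{enumerate}
\item The discriminant $\Sigma$ lies in the zero set of a nonzero polynomial. For every $B\notin\Sigma$,
\[
\srg F_B(\bx,\by)\ge\rad_{\rm lip}F_B(\bx,\by)=d(B,\Sigma)>0.
\]
\item If $B=B_0+\sigma G$ with $B_0\in\R^{m\times n}$ and $\sigma>0$, then, for all $\eps>0$,
\[
\Prob\{\rad_{\rm lip}F_B(\bx,\by)\le\eps\}\le40\,\delta\sqrt\mu\;\eps/\sigma.
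\]
\item If $B$ has independent entries with densities bounded by $K$, then, for all $\eps>0$,
\[
\Prob\{\rad_{\rm lip}F_B(\bx,\by)\le\eps\}\le12\,\delta mnK\eps.
\]
\end{enumerate}
\end{theorem}

By (ii), both the radius and the modulus exceed $\sigma/(80\delta\sqrt\mu)$ with probability at least $1/2$. This order cannot be improved.

\begin{theorem}\label{sharp}
For all $m,n\ge1$, $\delta\ge2$ and $\sigma>0$, there is a mapping $F:\R^n\toto\R^m$ whose graph is a union of $\delta$ subspaces, such that with probability at least $1/2$
\[
\rad_{\rm lip}F_{\sigma G}(0,0)\le\srg F_{\sigma G}(0,0)\le\frac{32\,\sigma}{\delta\sqrt\mu}.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Integrating Theorem~\ref{main}(ii) gives
\[
\E\ln\frac1{\rho(B_0+\sigma G)}\le1+\ln\frac{40\,\delta\sqrt\mu}{\sigma}.
\]
For reducible graphs, this is linear in $\ell$ and logarithmic in $k$, $d$, $\mu$ and $1/\sigma$.
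\item Let $F=f+N_{\R^n_+}$ with $f$ of class $C^1$, and suppose there are $\beta$ biactive indices at the reference point. The graph is equivalent to the product of a subspace and $\beta$ copies of $\{(s,t)\in\R^2_+\mid st=0\}$. By Lemma~\ref{reduce} and Proposition~\ref{poly}, one can take $\delta=3^\beta$.
\item Theorem~\ref{sharp} is a statement about the worst mapping of a given class. For an individual mapping the bound can be pessimistic. In particular, it does not replace the polynomial estimates of \cite{DST} for linear programs.
\end{enumerate}
\end{remark}

The radius also controls the speed of algorithms. Let $S\subset\R^n$ be closed and semialgebraic, with projector $\Pi_S$, and let $\bx\in S$. Consider the problem
\begin{equation}\label{inverse}
\text{find }x\in S\text{ such that }Ax=A\bx.
\end{equation}
It corresponds to $F_A$ with $\gph F:=S\times\{0\}$ and $\by:=0$. Theorem~\ref{main} applies with a $\delta$ that does not depend on $m$.

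\begin{corollary}\label{PG}
In this setting, for every $m$, we have $\rho(A)>0$ for all $A\in\R^{m\times n}$ outside a proper algebraic set. Let $A\ne0$ and $0<\alpha<\rho(A)$. Then every sequence
\[
x_{j+1}\in\Pi_S\Big(x_j-\frac{A^\top(Ax_j-A\bx)}{2\|A\|^2}\Big)
\]
with $x_0\in S$ sufficiently close to $\bx$ converges R-linearly to a solution of \eqref{inverse}, and
\[
\|Ax_{j+1}-A\bx\|^2\le\Big(1+\frac{\alpha^2}{4\|A\|^2}\Big)^{-1}\|Ax_j-A\bx\|^2.
\]
\end{corollary}

The point $\bx$ may be any singular point of $S$, such as a matrix whose rank has been overestimated. It need not be an isolated solution, and no restricted isometry property is required.

The first example shows that Theorem~\ref{main} has no counterpart for the stronger regularity properties.

\begin{example}\label{E1}
Let $S:=(\R\times\{0\})\cup(\{0\}\times\R^3)\subset\R^4$ and $\gph F:=S\times\{0\}\subset\R^4\times\R^2$. Every $B\in\R^{2\times4}$ has a nonzero kernel vector in $\{0\}\times\R^3$. So $F_B$ is not strongly subregular at $(0,0)$. Near a nonzero point of $\R\times\{0\}$, the values of $F_B$ lie on a line. Such points come arbitrarily close to $0$, so $F_B$ is not regular at $(0,0)$ either. Nevertheless, Theorem~\ref{main} applies with $\delta=2$.
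\end{example}

The second example shows that the dependence on $\ell$ must be exponential.

\begin{example}\label{E2}
Let $m=1$, $n\ge2$ and $\gph F:=S\times\{0\}$, where
\[
S:=\Big\{x\in\R^n\ \Big|\ \sum_{i<j}x_i^2x_j^2(x_i^2-x_j^2)^2=0\Big\}.
\]
The format at the origin is $(n,1,8)$, and $S$ is the union of the lines spanned by the nonzero $w\in\{-1,0,1\}^n$. For almost every row $B$, none of the numbers $Bw$ vanishes, and then $\srg F_B(0,0)=\min_w|Bw|/\|w\|$. The $2^n$ subset sums of the entries of $B$ lie in an interval of length at most $\sqrt n\,\|B\|$. Subtracting the two closest gives
\[
\srg F_B(0,0)\le\frac{\sqrt n\,\|B\|}{2^n-1}.
\]
\end{example}

The last example shows that semismoothness* alone is not enough.

\begin{example}
For $0<|x|\le e^{-2}$, let $\lambda(x):=\ln\ln(1/|x|)$, $\phi(x):=\lambda(x)\sin\lambda(x)$ and $F(x):=x\phi(x)$. Put $F(0):=0$. Since $x\phi'(x)\to0$, we have $F(x)-xF'(x)=o(|x|)$. So $F$ is semismooth* at $(0,0)$ by \cite[Proposition~4.6]{GK}. For every $B\in\R$, the function $F_B$ has isolated zeros $x_j\downarrow0$, and $F_B'(x_j)=x_j\phi'(x_j)\to0$. Hence no $F_B$ is subregular at $(0,0)$.
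\end{example}

\section{Proofs of the estimates for the class and the radius}\label{S6}

\subsection{Reducible sets: the upper estimate for the class}\label{S6.1}

We prove Theorem~\ref{degree}. The degree of a complex affine variety will mean the sum of the degrees of its irreducible components. We use three facts from Heintz \cite{Hei}:
\begin{itemize}
\item $\deg(W\cap W')\le\deg W\cdot\deg W'$;
\item the Zariski closure of a linear image of $W$ has degree at most $\deg W$;
\item a proper subvariety $W$ lies in the zero set of a nonzero polynomial of degree at most $\deg W$.
\end{itemize}

By Lemma~\ref{reduce}, we may assume that $\Omega=S\subset\R^\ell$ and $\bz=0$. This set is semismooth*, being closed and semialgebraic. Within this subsection, fix $0<n<\ell$ and put $m:=\ell-n$. For $B\in\R^{m\times n}$, let
\begin{equation}\label{LB}
L_B:=\{(u,-Bu)\mid u\in\R^n\},\qquad\text{so that}\qquad L_B^\perp=\{(B^\top y,y)\mid y\in\R^m\}.
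\end{equation}

\emph{Step 1: reduction to algebraic sets.}
Let $p_1,\dots,p_k$ describe $S$, and put $I(z):=\{i\mid p_i(z)=0\}$. By \cite{RBG}, the number of distinct sets $I(z)$ is at most $\binom{kd+\ell}{\ell}\le(kd+1)^\ell$. For each such set $I$, let
\[
q_I:=\sum_{i\in I}p_i^2,\qquad Z_I:=\{z\in\R^\ell\mid q_I(z)=0\}.
\]
If $z\in S$ and $I(z)=I$, all the $p_i$ have constant sign on $Z_I$ near $z$. Thus $Z_I\subset S$ near $z$, and $N_S(z)\subset N_{Z_I}(z)$.

Suppose $L_B$ touches $S$ at $0$. After passing to a subsequence and rescaling, we obtain a set $I$, positive numbers $r_j\to0$, and vectors $z_j=(u_j,v_j)$ and $z_j^*=(x_j^*,y_j)$ such that
\begin{equation}\label{seq}
\begin{gathered}
r_jz_j\in Z_I,\qquad z_j^*\in N_{Z_I}(r_jz_j),\qquad\|u_j\|=\|y_j\|=1,\\
z_j\to(u,-Bu),\qquad z_j^*\to(B^\top y,y).
\end{gathered}
\end{equation}
Fix $I$ and write $q:=q_I$.

\emph{Step 2: a variety of dimension at most $\ell-2$.}
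Use complex coordinates $(r,c,\lambda,z,z^*)$, with $z=(u,v)$ and $z^*=(x^*,y)$. Let $W_0$ be given by
\[
u^\top u=1,\qquad y^\top y=1,\qquad c=q(rz),\qquad z^*=\lambda(\nabla q)(rz).
\]
Then $\deg W_0\le4(4d)^{\ell+1}$. For given $(r,z)$, the condition $y^\top y=1$ allows at most two values of $\lambda$, and these determine the other coordinates. Since $u^\top u=1$, it follows that $\dim W_0\le\ell$. Define:
\begin{itemize}
\item $W_1$, the Zariski closure of the projection of $W_0$ that forgets $\lambda$;
\item $W_2$, the intersection of $\{c=0\}$ with the union of those components of $W_1$ that are not contained in $\{c=0\}$;
\item $W_3$, the intersection of $\{r=0\}$ with the union of those components of $W_2$ that are not contained in $\{r=0\}$.
\end{itemize}
Each of the last two steps lowers the dimension, and no step raises the degree. Hence $\dim W_3\le\ell-2$ and $\deg W_3\le4(4d)^{\ell+1}$.

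\emph{Step 3: the limit in \eqref{seq} lies in $W_3$.}
Fix $j$. By \cite[Theorem~6.11]{RW}, there is a $C^1$ function $h$ whose maximum over $Z_I$ is attained only at $r_jz_j$, with $\nabla h(r_jz_j)=z_j^*$. For $i=1,2,\dots$, let $\zeta_i$ maximize $h-iq$ over the closed unit ball around $r_jz_j$. Every cluster point of $(\zeta_i)$ lies in $Z_I$ and maximizes $h$ there, so $\zeta_i\to r_jz_j$. For large $i$,
\[
i\nabla q(\zeta_i)=\nabla h(\zeta_i)\to z_j^*\ne0.
\]
Since $q\ge0$ and $\nabla q(\zeta_i)\ne0$, we have $q(\zeta_i)>0$.

Normalize $\zeta_i$ by the norm of its first block, and $i\nabla q(\zeta_i)$ by the norm of its second block. This gives points of $W_1$ with $c\ne0$ that converge to $(r_j,0,z_j,z_j^*)$. The latter point therefore lies in $W_2$. Since $r_j\ne0$, letting $j\to\infty$ shows that
\[
\big(0,0,(u,-Bu),(B^\top y,y)\big)\in W_3.
\]

\emph{Step 4: elimination.}
Let $W_4\subset W_3\times\C^{m\times n}$ be given by the $\ell$ quadratic equations $v=-Bu$ and $x^*=B^\top y$. On $W_3$ we have $u\ne0$ and $y\ne0$. So the kernel of $B\mapsto(Bu,B^\top y)$ has dimension $(m-1)(n-1)$, and
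\[
\dim W_4\le\ell-2+(m-1)(n-1)=mn-1,\qquad\deg W_4\le2^\ell\cdot4(4d)^{\ell+1}=16d(8d)^\ell.
\]
The projection of $W_4$ to $\C^{m\times n}$ thus lies in the zero set of a nonzero polynomial of degree at most $16d(8d)^\ell$. By Step~3, this polynomial vanishes at every $B$ that satisfies \eqref{seq} with the given $I$.

Multiply these polynomials over all $I$, and take the real or the imaginary part, whichever is nonzero. We get a real polynomial $P\ne0$ of degree
\[
D\le(kd+1)^\ell\,16d(8d)^\ell\le16d(16kd^2)^\ell<(17kd^2)^{\ell+1}
\]
that vanishes whenever $L_B$ touches $S$.

Finally, let $\omega_0$ be the Pl\"ucker coordinate indexed by the first $n$ coordinates. The subspaces with $\omega_0\ne0$ are exactly the $L_B$, and the entries of $B$ are ratios $\pm\omega_{ij}/\omega_0$ of Pl\"ucker coordinates. Hence $\omega_0^{D+1}P\big((\pm\omega_{ij}/\omega_0)\big)$ is a nontrivial form of degree $D+1$ that vanishes on all touching subspaces of dimension $n$. \qed

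\subsection{The radius and the discriminant}

We prove Proposition~\ref{EY}. Without loss of generality, $(\bx,\by)=(0,0)$.

(i) By Theorem~\ref{known}, it suffices to show that $d(B,\Sigma)\le\rho(B)$ when $\rho(B)<\infty$. Take a minimizer in \eqref{rho}, and set
\begin{equation}\label{ab}
a:=v+Bu,\qquad b:=x^*+B^\top y^*.
\end{equation}
Semismoothness* gives $\langle x^*,u\rangle=\langle y^*,v\rangle$, and hence $\langle y^*,a\rangle=\langle b,u\rangle$. By \eqref{rho},
\begin{equation}\label{correct}
Eu=-a\ \text{ and }\ E^\top y^*=-b\quad\Longrightarrow\quad B+E\in\Sigma.
\end{equation}
In orthonormal bases beginning with $u$ and $y^*$, the two conditions prescribe the first column and the first row of $E$, consistently. Parrott's theorem \cite{Par} says that the other entries can be chosen so that $\|E\|$ is the larger of the norms of this column and this row. Thus $\|E\|=\rho(B)$.

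For (ii) and (iii), replace $F$ by $F_B$, which is semismooth* by Lemma~\ref{reduce}. So we may take $B=0$.

(ii) Suppose the claim fails. Then there are $(x_j,y_j)\in\gph F$ tending to $0$, with $y_j\ne0$, and $x_j^*\in D^*F(x_j,y_j)(y_j/\|y_j\|)$ with $\|x_j^*\|<\alpha$. Along a subsequence,
\[
\frac{(x_j,y_j)}{\|(x_j,y_j)\|}\to(u,v)\ne0,\qquad x_j^*\to x^*,\qquad\frac{y_j}{\|y_j\|}\to y^*.
\]
Then $((u,v),(x^*,-y^*))\in\Lambda_{\gph F}(0,0)$ and $v=\|v\|y^*$. Semismoothness* gives $\|v\|=\langle x^*,u\rangle\le\alpha\|u\|$. In particular, $u\ne0$. Dividing $(u,v)$ by $\|u\|$ shows that $\rho(0)\le\alpha$, a contradiction.

(iii) Let $0<\alpha<\rho(0)$, let $(x_0,y_0)\in\gph F$ be close to the origin, and let $\eta>0$ be small. The coercive function
\[
\|y\|+\alpha\big(\|x-x_0\|^2+\eta^2\big)^{1/2}
\]
has a minimizer $(x,y)$ over $\gph F$. It satisfies $\|y\|+\alpha\|x-x_0\|\le\|y_0\|+\alpha\eta$, so it lies in the neighbourhood given by (ii). If $y\ne0$, Fermat's rule gives an element of $D^*F(x,y)(y/\|y\|)$ of norm less than $\alpha$, contrary to (ii). Hence $y=0$, and letting $\eta\downarrow0$ gives
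\[
\alpha\,d(x_0,F^{-1}(0))\le\|y_0\|.
\]
For $y_0$ outside a fixed neighbourhood of $0$ and $x_0$ small, the same inequality follows from $d(x_0,F^{-1}(0))\le\|x_0\|$. Thus $\srg F(0,0)\ge\alpha$. \qed

\subsection{Random perturbations: the lower estimate for the radius}

We prove Theorem~\ref{main}. By \eqref{rho} and \eqref{LB}, $B\in\Sigma$ if and only if $L_B$ touches $\gph F$ at $(\bx,\by)$. Let $Q$ be the form of degree $\delta$ that Definition~\ref{class} provides for dimension $n$. Put
\[
P(B):=Q\big((e_1,-Be_1)\wedge\dots\wedge(e_n,-Be_n)\big).
\]
Then $P$ vanishes on $\Sigma$. It is nonzero because the subspaces $L_B$ are dense among all $n$-dimensional subspaces. The coordinates of the wedge product are $1$ and, up to sign, the minors of $B$. So $P$ has rank-one degree at most $\delta$. Together with Proposition~\ref{EY}, this proves (i) and identifies the radius with $\rho(B)$.

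Suppose $\rho(B)\le\eps$. With $a,b$ as in \eqref{ab}, set
\[
b':=b-\langle b,u\rangle u,\qquad E:=-au^\top-y^*b'^\top.
\]
Since $\langle y^*,a\rangle=\langle b,u\rangle$, the matrix $E$ satisfies the conditions in \eqref{correct}. Hence $P(B+E)=0$. Moreover,
\[
\|E\|_F^2=\|a\|^2+\|b'\|^2\le2\eps^2,
\]
and $E=U_0V_0^\top$ for the two-column matrices $U_0:=-(a,\eps y^*)$ and $V_0:=(u,b'/\eps)$, which satisfy $\|U_0\|_F\|V_0\|_F\le2\eps$.

Assertion (ii) follows from Theorem~\ref{tube}(i), applied to the polynomial $P(B_0+\sigma\,\cdot)$ with $2\eps/\sigma$ in place of $\eps$. Assertion (iii) follows from Theorem~\ref{tube}(ii), because $8\sqrt2<12$. \qed

\subsection{Random perturbations: the upper estimate for the radius}

We prove Theorem~\ref{sharp}. Replacing $F$ by $\sigma F$ reduces the claim to $\sigma=1$. Let $R:=4\sqrt\mu$. Let $-R=t_1<\dots<t_\delta=R$ be equally spaced, with gap $\Delta=2R/(\delta-1)\le16\sqrt\mu/\delta$. Define $\gph F$ as the union of the subspaces
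\[
\{(x,y)\mid x_i=0\text{ for }i>\mu,\ \ (y_1,\dots,y_\mu)=t_jx_1e_1\},\qquad j=1,\dots,\delta.
\]
The first inequality of the theorem follows from Propositions~\ref{poly} and~\ref{EY}.

Write the leading $\mu\times\mu$ block of $G$ as $\left(\begin{smallmatrix}g&r^\top\\c&G'\end{smallmatrix}\right)$ with $g\in\R$. Let $M(t)$ be this block with $g$ replaced by $g+t$. Almost surely all the $M(t_j)$ are invertible, and then
\[
\srg F_G(0,0)=\min_j\|M(t_j)^{-1}\|^{-1}.
\]
Put $\xi:=(1,-G'^{-1}c)$, $\eta:=(1,-G'^{-\top}r)$ and $t_*:=r^\top G'^{-1}c-g$. For $\mu=1$, this means $\xi=\eta=1$ and $t_*=-g$. The Schur complement formula gives
\begin{equation}\label{schur}
M(t)^{-1}=\begin{pmatrix}0&0\\0&G'^{-1}\end{pmatrix}+\frac{\xi\eta^\top}{t-t_*}.
\end{equation}

The vector $\xi$ spans the kernel of the last $\mu-1$ rows of $M(0)$. So $1/\|\xi\|$ has the law of $|\theta_1|$, where $\theta$ is uniform on the unit sphere of $\R^\mu$. The same holds for $1/\|\eta\|$. By the Cauchy--Schwarz inequality, $\E(\|\xi\|\|\eta\|)^{-1}\le1/\mu$. Therefore $\|\xi\|\|\eta\|\ge\mu/4$ with probability at least $3/4$.

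The number $-t_*$ is the inner product of $\xi$ with the first row of $M(0)$, which is independent of $\xi$. Thus $t_*=\|\xi\|\chi$, with $\chi$ standard Gaussian and independent of $\xi$. The elementary bound $\Prob\{|\theta_1|\le s\}\le\sqrt\mu\,s$ gives
\[
\Prob\{|t_*|\ge R\}\le\sqrt\mu\,\E|\chi|/R\le1/4.
\]

With probability at least $1/2$, we therefore have both $\|\xi\|\|\eta\|\ge\mu/4$ and $t_j<t_*<t_{j+1}$ for some $j$. On this event, \eqref{schur} yields
\[
\|M(t_{j+1})^{-1}-M(t_j)^{-1}\|=\|\xi\|\|\eta\|\Big(\frac1{t_{j+1}-t_*}+\frac1{t_*-t_j}\Big)\ge\frac\mu4\cdot\frac4\Delta\ge\frac{\delta\sqrt\mu}{16}.
\]
One of the two inverses has norm at least $\delta\sqrt\mu/32$. \qed

\subsection{Linear convergence of the projected gradient method}

We prove Corollary~\ref{PG}. Its first assertion is Theorem~\ref{main}(i). For the rest, we combine Proposition~\ref{EY}(ii) with the standard descent argument of \cite{ABS}. Let $\bx=0$, $L:=\|A\|^2$, $e_j:=\|Ax_j\|^2$ and $s_j:=x_{j+1}-x_j$.

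Since $x_j\in S$, the definition of the projection gives $\langle A^\top Ax_j,s_j\rangle\le-L\|s_j\|^2$. Hence
\begin{equation}\label{descent}
e_j-e_{j+1}\ge L\|s_j\|^2.
\end{equation}
Also $-2Ls_j-A^\top Ax_j\in N_S(x_{j+1})$, and therefore
\[
A^\top As_j-2Ls_j\in D^*F_A(x_{j+1},Ax_{j+1})(Ax_{j+1}).
\]
This vector has norm at most $2L\|s_j\|$. As long as $(x_{j+1},Ax_{j+1})$ lies in the neighbourhood from Proposition~\ref{EY}(ii), we obtain
\[
\alpha^2e_{j+1}\le4L^2\|s_j\|^2\le4L(e_j-e_{j+1}).
\]
That is, $e_{j+1}\le\vartheta^2e_j$ with $\vartheta:=(1+\alpha^2/(4L))^{-1/2}$.

By \eqref{descent}, $\|s_j\|\le\sqrt{e_j/L}$. If $\|x_0\|$ is small enough, induction on $j$ now gives $\|s_j\|\le\vartheta^j\|x_0\|$ and
\[
\|x_{j+1}\|\le\Big(1+\frac1{1-\vartheta}\Big)\|x_0\|,
\]
so the iterates never leave that neighbourhood. They converge R-linearly, and the limit $x$ satisfies $x\in S$ and $Ax=0$. \qed

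\end{document}
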